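# A Short Proof of the Loss Spike Theorems for Linear Models with Normalization Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Fang, Zheng and Zou described when gradient descent on a batch-normalized linear model develops a delayed spike, how long the spike rises, and how high it gets. We give short, self-contained proofs of their theorems for linear and logistic regression by treating each gradient step as a rotation. For the square loss, onset follows by inspecting a single iterate, and one inequality gives the termination, duration and an envelope of the rise. For the logistic loss, one projection inequality for tanh supplies all the gradient estimates. Our constants are at least as good as the original ones. We also observe that the explicit learning-rate windows printed for the occurrence of a spike are empty. None of our proofs uses this fact, and for both losses we establish delayed spikes on nonempty windows.

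**Keywords:** Loss Spikes, Batch Normalization, Linear Model, Angular Update

## 1 Introduction

The training loss of a large model can jump after a long period of steady descent (Chowdhery et al. 2023; Molybog et al. 2023). In the manuscript *On the Loss Spike in Training Linear Models with Normalization Layers*, cited below as GFZZ, Gao, Fang, Zheng and Zou trace such delays to normalization. The effective learning rate grows until the direction of the weights becomes unstable. The instability then inflates the weight norm, which lowers that rate again.

Their main result for linear regression comes in two parts, the condition of a spike (their Theorem 2) and its shape (their Theorem 3). Their Theorem 6 treats logistic regression. We reprove all three, with the following simplifications.

- **Onset.** Before a spike, no step turns the weights by more than twice the initial angle, so the norm hardly grows. It suffices to inspect time $\lceil 1/\eta_\alpha\rceil$. This removes the optimization over time in GFZZ, and a logarithm from the waiting time.
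- **Shape.** One lower bound on the norm holds along the whole rise. It replaces their separate termination lemma and their two-phase estimate of the duration.
- **Logistic loss.** The projected logistic residual is half the projected square-loss residual plus a shorter vector. This replaces their logit estimates, their separate gradient bounds, and the lemma they import from Cao et al. (2023). Monotone decrease and the peak bound become the same inequality.

### 1.1 Contribution Information Sheet

- **Claim.** Theorems 1, 2 and 3 below recover Theorems 2, 3 and 6 of GFZZ, with weaker conditions on the learning rates and sharper bounds.
- **Evidence.** Appendices A–C contain complete proofs and quote no lemma from earlier papers. Appendix D compares constants.
- **Qualifications.** The square-loss envelopes are proved for iterates from which a rising step starts, which is the range covered by the argument of GFZZ. They can fail at the next iterate once the window is nonempty (Example 1). The two-sided window in Theorem 3 is empty, like the original, and no such window can be nonempty for every instance (Example 2). Proposition 4 gives a nonempty one.

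## 2 Related Work

**Theoretical Studies on Normalization.** The closest work is GFZZ and its revision (Gao et al. 2026). The revision presents the linear-regression theorems as its principal result and weakens the logistic theorem. We know of no proofs by other authors, and our detailed comparisons refer to the manuscript. We keep three of its ideas: the scale tracks the alignment, the squared norm grows like $\sqrt t$ during a rise, and progress along the reference direction telescopes. The last goes back to the perceptron argument (Novikoff 1962).

Orthogonality of the gradient and monotonicity of the norm are standard (Salimans and Kingma 2016; Arora et al. 2018). The effective learning rate for least squares appears in Cai et al. (2019), and the angle between consecutive iterates is the angular update of Wan et al. (2020). Cao et al. (2023) identified the uniform-margin direction and estimated the logistic gradient by sums over pairs of samples. Our Lemma 7 also sums over pairs, in the manner of Chebyshev's sum inequality (Hardy et al. 1952).

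**Edge of Stability.** Non-monotone descent at large learning rates was documented by Cohen et al. (2021). Damian et al. (2022) explain it by self-stabilization, and Wu et al. (2024) analyze it for unnormalized logistic regression. Lobacheva et al. (2021) and Li et al. (2026) study instabilities caused by normalization together with weight decay. Our setting has no weight decay, so the norm never decreases.

## 3 Problem Setup

**Dataset.** Given $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$ for $i\in[n]$, put
$$\tilde{\mathbf X}=[y_1\mathbf x_1,\dots,y_n\mathbf x_n],\qquad \boldsymbol\Sigma=\tfrac1n\tilde{\mathbf X}\tilde{\mathbf X}^T,\qquad \boldsymbol\mu=\tfrac1n\tilde{\mathbf X}\mathbf 1,\qquad \|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w^T\boldsymbol\Sigma\mathbf w .$$
On $\mathbb R^n$ we use the inner product $\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^T\mathbf b/n$ and its norm $\|\cdot\|_n$. Scalar functions act on vectors entrywise.

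**Linear Model and Risk.** The normalized margins $\mathbf z=\tilde{\mathbf X}^T\mathbf w/\|\mathbf w\|_{\boldsymbol\Sigma}$ satisfy $\|\mathbf z\|_n=1$. The risk is $\mathcal R(\mathbf w,\alpha)=\frac1n\sum_i\ell(\alpha z_i)$, where $\ell$ is $\ell_{squ}(x)=(1-x)^2/2$ or $\ell_{log}(x)=\log(1+e^{-x})$.

**Gradient Descent.** We start from $\alpha_0>0$ and a nonzero $\mathbf w_0$ in the span of the data. The learning rates are $\eta>0$ for $\mathbf w$ and $\eta_\alpha>0$ for $\alpha$. Let $\mathbf P_t$ be the orthogonal projection onto $\mathbf z_t^\perp$, and let $\mathbf q_t=-\ell'(\alpha_t\mathbf z_t)$. By the chain rule, gradient descent reads
$$\boldsymbol\delta_t:=\mathbf w_{t+1}-\mathbf w_t=\frac{\eta\alpha_t}{n\|\mathbf w_t\|_{\boldsymbol\Sigma}}\tilde{\mathbf X}\mathbf P_t\mathbf q_t,\qquad \alpha_{t+1}=\alpha_t+\eta_\alpha\langle\mathbf z_t,\mathbf q_t\rangle_n. \tag{1}$$
Thus $\mathbf w_t$ stays in the span of the data, and $\boldsymbol\delta_t\perp\mathbf w_t$. We write $N_t=\|\mathbf w_t\|^2$ and $\beta=\eta/N_0$.

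## 4 Main Results

Each loss has a reference vector $\hat{\mathbf w}$, of length $L$. Let $\theta_t\in[0,\pi]$ be its angle with $\mathbf w_t$, and set
$$\rho_t=L\cos\theta_t,\qquad \rho_t^\perp=L\sin\theta_t,\qquad r_t=\rho_t^\perp/\rho_t=\tan\theta_t .$$
As in GFZZ, spikes are measured by direction. A *spike occurs at $t$* if $\rho_{t+1}^\perp\ge\rho_t^\perp$. A *Rising Edge* is an interval on which $r_t$ increases, and a *Falling Edge* is one on which it decreases. Every spike produced below is a strict increase unless $\rho_t^\perp=0$.

### 4.1 Linear Regression

Let $\ell=\ell_{squ}$, $\boldsymbol\Sigma=\mathbf I$ and $\hat{\mathbf w}=\boldsymbol\mu$. Expanding the square relates the risk to the direction:
$$2\mathcal R(\mathbf w_t,\alpha_t)=(\alpha_t-\rho_t)^2+(\rho_t^\perp)^2+1-L^2 .$$
Since $\mathcal R(\hat{\mathbf w},L)\ge0$, we have $L\le1$. The dynamics is autonomous, so we take the starting time $t_0$ of GFZZ to be $0$.

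**Theorem 1 (Condition of Spike)** *Let $\eta_\alpha\in(0,1)$ and $0<\alpha_0<\rho_0$.*

1. ***No spike.*** *If $\beta\le2/L^2$, then $r_t$ never increases.*
2. ***Spike.*** *If*
$$\frac8{L^2}<\beta\le C:=\min\Big\{\frac2{\alpha_0\rho_0},\ \frac{2\eta_\alpha}{5L^2r_0^2}\Big\},$$
*then there is $t_1$ with $0<t_1\le\lceil1/\eta_\alpha\rceil$ such that $r_{t+1}\le r_t$ for $t<t_1$ and $r_{t_1+1}\ge r_{t_1}$.*

This window is nonempty whenever $\alpha_0\rho_0<L^2/4$ and $r_0^2<\eta_\alpha/20$. We mark values at time $t_1$ by a star. If $r_*=0$, the weights never move again and there is no shape to describe.

**Theorem 2 (Shape of the Spike)** *In the setting of Theorem 1(2), let $r_*>0$. There is $t_2$ with*
$$0<t_2-t_1\le\Delta T_1:=\Big\lceil\frac{\rho_*^2}{8\alpha_*^2}\Big(\frac1{r_*}-r_*\Big)^2\Big\rceil$$
*such that $r_{t+1}>r_t$ for $t\in[t_1,t_2)$ and $r_{t_2+1}\le r_{t_2}$. There is also $\phi\in[t_1,t_2)$ with $\alpha_t\le\rho_t$ on $[t_1,\phi]$ and $\alpha_t>\rho_t$ on $(\phi,t_2)$. Moreover,*
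$$r_t^2<1-\frac{2r_*\alpha_*}{\rho_*}\sqrt{2(t-t_1)}\quad\text{for }t\in[t_1,t_2), \tag{2}$$
$$r_t^2<1-2r_*\sqrt{t-\phi}\quad\text{for }t\in(\phi,t_2), \tag{3}$$
*and the peak satisfies $r_{t_2}<\beta L^2/2$.*

### 4.2 Logistic Regression

Let $\ell=\ell_{log}$.

**Assumption 1 (Overparameterization)** *The vectors $\mathbf x_1,\dots,\mathbf x_n$ are linearly independent.*

**Definition 1 (Reference direction)** *Let $\hat{\mathbf w}$ be the solution of $\tilde{\mathbf X}^T\hat{\mathbf w}=\mathbf 1$ in the span of the data, and put $\gamma=1/L$.*

This is the SVM solution when all margin constraints are active. The proofs in GFZZ use that property, and Gao et al. (2026) state it as an assumption.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\boldsymbol\Sigma$ on the span of the data, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Since $\|\hat{\mathbf w}\|_{\boldsymbol\Sigma}=1$, we have $\lambda_{\min}\le\gamma^2\le\lambda_{\max}$. Define
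$$\tau^2=\frac{\gamma^2\lambda_{\min}}{8\lambda_{\max}^2}\in\Big[\frac1{8\kappa^2},\frac18\Big],\qquad T_0=36\kappa^2\alpha_0(1+\tau^{-2})\beta\gamma,\qquad M=\tfrac34\kappa\alpha_0\beta,\qquad K=144\kappa^3 .$$

**Theorem 3** *Suppose Assumption 1 holds, and let the horizon $T$ satisfy $\eta_\alpha T\le\alpha_0/2$. The following hold for $t\in[0,T)$.*

1. ***Monotonic decrease.*** *If $\rho_t>0$ and $r_t^2\ge M^2-1$, then $\rho_{t+1}^\perp\le\rho_t^\perp$.*
2. ***Occurrence of a spike.*** *Let $T\ge T_0$, $\alpha_0\le\frac13\log\lambda_{\max}$ and $\beta\ge K\gamma/\alpha_0$. Then some $t_0<T_0$ has $r_{t_0}^2\le\tau^2$. A spike occurs at $t_0$ if $\eta/N_{t_0}\ge12\kappa\gamma/\alpha_0$, and in particular if $\beta\le1/(K\alpha_0\gamma)$.*
3. ***Peak.*** *If $\rho_t>0$ and $\rho_{t+1}^\perp>\rho_t^\perp$, then $r_t^2<r_{t+1}^2\le M^2-1$.*

Parts 1 and 3 hold for every $\eta$, and reaching $r_{t_0}^2\le\tau^2$ needs only the lower bound on $\beta$. The final clause of part 2 is included to match GFZZ, although its upper bound on $\beta$ is incompatible with the lower one. The next result, which the three theorems do not use, reaches the same conclusion under satisfiable hypotheses.

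**Proposition 4 (A Delayed Logistic Spike)** *Suppose Assumption 1 holds, $\eta_\alpha\in(0,1)$, $\rho_0>0$ and $r_0^2\le\min\{\tau^2,\eta_\alpha/48\}$. If $54\kappa\le\beta\le2/(\kappa\alpha_0)$, then there is $t_0\in(0,6/\eta_\alpha]$ such that $r_t$ is nonincreasing on $[0,t_0]$ and a spike occurs at $t_0$.*

## 5 Proof Overview

### 5.1 Rotation Induced by BN

Let $\psi_t$ be the angle between $\mathbf w_t$ and $\mathbf w_{t+1}$. Let $p_t=\langle\boldsymbol\delta_t,\hat{\mathbf w}\rangle/L$ be the progress along the reference direction. Orthogonality gives $\psi_t<\pi/2$ and
$$\tan\psi_t=\|\boldsymbol\delta_t\|/\|\mathbf w_t\|,\qquad N_{t+1}=N_t+\|\boldsymbol\delta_t\|^2=N_t/\cos^2\psi_t. \tag{4}$$
The following facts use nothing else about the loss.

**Lemma 5 (Orthogonal Steps)**

*(a) If $A>0$ and $\|\boldsymbol\delta_t\|^2\le2A\|\mathbf w_t\|p_t$, then $\cos\theta_{t+1}\ge\min\{\cos\theta_t,1/A\}$.*

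*(b) If $r_t^2\le1/8$ and $\tan\psi_t\ge3\sin\theta_t$, then a spike occurs at $t$.*

*(c) If $\theta_t\le\theta_0<\pi/2$ for all $t\le S$, then $N_0/N_S\ge1-4Sr_0^2$.*

### 5.2 Linear Regression

With whitened data, the weights rotate directly toward $\hat{\mathbf w}$. The angle therefore increases exactly when the rotation exceeds twice the angle. Put $\hat\eta_t=\eta\alpha_t\rho_t/N_t$ and $H_t=\hat\eta_t(1-r_t^2)$. The next lemma is the geometric form of the recurrences in GFZZ.

**Lemma 6 (Square-Loss Dynamics)** *Under the hypotheses of Theorem 1, for every $t$ we have $\alpha_t,\rho_t\in(0,L]$ and*
$$\alpha_{t+1}=(1-\eta_\alpha)\alpha_t+\eta_\alpha\rho_t,\qquad N_{t+1}=N_t+a_t^2/N_t,\quad\text{where }a_t=\eta\alpha_t\rho_t^\perp .$$
*If $r_t=0$, then $r_{t+1}=0$. Otherwise, $r_{t+1}>r_t$ if and only if $H_t>2$.*

**From *Falling Edge* to *Rising Edge*.** Within $\lceil1/\eta_\alpha\rceil$ steps, $\alpha_t$ reaches a fixed fraction of $\rho_0$. By Lemma 5(c), the norm cannot compensate, so $H_t$ passes $2$.

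**From *Rising Edge* to *Falling Edge*.** During a rise, $N_t/\rho_t$ grows at least like $\sqrt{t-t_1}$. Substituting this into $H_t>2$ gives (2), which cannot hold indefinitely.

### 5.3 Logistic Regression

The logistic residual is $\mathbf q=\frac12(\mathbf 1-\tanh(\alpha\mathbf z/2))$. After projection, its first term dominates its second, whatever the signs of the margins.

**Lemma 7 (Projection Inequality)** *Let $\|\mathbf z\|_n=1$ and $\alpha>0$, and let $\mathbf P$ be the orthogonal projection onto $\mathbf z^\perp$. Then*
$$\|\mathbf P\tanh(\alpha\mathbf z/2)\|_n\le\tanh(\alpha/2)\,\|\mathbf P\mathbf 1\|_n .$$

This supplies the inputs of Lemma 5.

**Lemma 8 (Logistic Dynamics)** *Suppose Assumption 1 holds and $\alpha_t>0$. With $m_t=\frac{\alpha_t}{1+e^{\alpha_t}}\cdot\frac{\sqrt{\lambda_{\max}}}{\kappa\gamma}$, we have*
$$p_t\ge\frac{m_t\eta\sin^2\theta_t}{\|\mathbf w_t\|},\qquad \tan\psi_t\ge\frac{m_t\eta}{N_t}\sin\theta_t, \tag{5}$$
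$$\|\boldsymbol\delta_t\|^2\le\frac{\kappa\eta\alpha_t}{N_t}\|\mathbf w_t\|p_t,\qquad \|\boldsymbol\delta_t\|^2\le\frac{\kappa\eta^2\alpha_t^2}{N_t}. \tag{6}$$

## 6 Worked Examples

Two examples explain the qualifications in Section 1.1.

**Example 1 (The last rising step can overshoot).** Use the square loss with $n=d=2$, $\mathbf x_i=\sqrt2\,\mathbf e_i$ and $y_i=1$, so that $L=1$. Take
$$N_0=1,\quad\eta=10^5,\quad\eta_\alpha=\tfrac12,\quad\alpha_0=5\cdot10^{-6},\quad r_0=8\cdot10^{-5}.$$
These values lie in our window and in the repaired GFZZ window of Appendix D. To three significant digits, (8) below gives $r_1=4.00\cdot10^{-5}$, $\tan\psi_1=2.00$ and $r_2=2.00$. Hence $t_1=1$, $t_2=2$ and $r_{t_2}>1$. So (2) and (3) cannot be extended to $t_2$, and the peak need not be at most $1$.

**Example 2 (No learning rate produces a logistic spike).** Let $\kappa=1$, $\mathbf w_0\perp\hat{\mathbf w}$, $\alpha_0\le1/2$ and $\eta_\alpha T\le\alpha_0/2$. Scaling the data ensures $\alpha_0\le\frac13\log\lambda_{\max}$. Here $m_0>3\alpha_0/8$. By (4) and (5), $\rho_1>0$ and $N_1\ge2N_0\tan\psi_0\ge2m_0\eta$. For $1\le t<T$ we have $\alpha_t\in[\alpha_0/2,3\alpha_0/2]$, so $\eta\alpha_t/N_t<2$. By (6) and Lemma 5(a) with $A=1$, the value $\rho_t^\perp$ never increases on this horizon, for any $\eta$.

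## 7 Conclusion

The spike theorems for batch-normalized linear models follow from the geometry of orthogonal steps and, for the logistic loss, one projection inequality. The same tools give delayed spikes on nonempty learning-rate windows for both losses. We leave open which initializations far from the reference direction lead to a logistic spike.

## Appendix A Proof of Lemma 5

(a) Put $x=\tan\psi_t$ and $c=\min\{\cos\theta_t,1/A\}$. Since $x^2/2\ge\sqrt{1+x^2}-1\ge0$,
$$\sqrt{1+x^2}\,\cos\theta_{t+1}=\cos\theta_t+\frac{p_t}{\|\mathbf w_t\|}\ge\cos\theta_t+\frac{x^2}{2A}\ge c\sqrt{1+x^2}.$$

(b) Let $\vartheta_t=\min\{\theta_t,\pi-\theta_t\}$. Then $\cos2\vartheta_t\ge7/9$, so $\tan2\vartheta_t\le\frac{18}7\sin\theta_t$. Hence $\psi_t\ge2\vartheta_t$, strictly if $\vartheta_t>0$. The triangle inequality for angles between lines gives $\vartheta_{t+1}\ge\psi_t-\vartheta_t\ge\vartheta_t$.

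(c) For $t<S$ we have $\sin\psi_t\le\psi_t\le\theta_t+\theta_{t+1}\le2r_0$. By (4), $N_0/N_S=\prod_{t<S}(1-\sin^2\psi_t)\ge1-4Sr_0^2$. □

## Appendix B Detailed Proof for Linear Regression

**Proof of Lemma 6.** Here $\mathbf q_t=\mathbf 1-\alpha_t\mathbf z_t$ and $\langle\mathbf z_t,\mathbf 1\rangle_n=\rho_t$. So (1) gives the update of $\alpha_t$ and
$$\boldsymbol\delta_t=\frac{\eta\alpha_t}{\|\mathbf w_t\|}\Big(\hat{\mathbf w}-\rho_t\frac{\mathbf w_t}{\|\mathbf w_t\|}\Big). \tag{7}$$
The bracket is the component of $\hat{\mathbf w}$ orthogonal to $\mathbf w_t$, of length $\rho_t^\perp$. This gives the update of $N_t$. If $\alpha_t,\rho_t\in(0,L]$, the step turns $\mathbf w_t$ toward $\hat{\mathbf w}$ in their common plane, so
$$\theta_{t+1}=|\theta_t-\psi_t|<\pi/2,\qquad\tan\psi_t=\hat\eta_tr_t. \tag{8}$$
Thus $\alpha_t,\rho_t\in(0,L]$ for all $t$, by induction. If $r_t=0$, the step vanishes. Otherwise the angle increases exactly when $\psi_t>2\theta_t$. This means $r_t<1$ and $\hat\eta_tr_t>2r_t/(1-r_t^2)$, which is $H_t>2$. □

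**Proof of Theorem 1.** Part 1 follows from $H_t\le\hat\eta_t\le\beta L^2\le2$.

For part 2, let $t_1$ be the first time with $H_t>2$. The window gives $H_0\le2$, so $t_1>0$. It also gives $r_0^2<\eta_\alpha/20$. Put $S=\lceil1/\eta_\alpha\rceil\le2/\eta_\alpha$ and suppose $t_1\ge S$. Then $\theta_t\le\theta_0$ for $t\le S$. Lemma 5(c) and the update of $\alpha_t$ yield
$$\frac{N_0}{N_S}\ge\frac35,\qquad\alpha_S\ge\big(1-(1-\eta_\alpha)^S\big)\rho_0\ge(1-e^{-1})\rho_0\ge\frac58\rho_0 .$$
Therefore
$$H_S\ge\frac38\,\beta\rho_0^2(1-r_0^2)=\frac38\,\beta L^2\,\frac{1-r_0^2}{1+r_0^2}>3\cdot\frac{19}{21}>2 .$$
So $t_1\le S$, and Lemma 6 gives the claim. □

**Proof of Theorem 2.** Let $t_2\le\infty$ be the first time after $t_1$ with $H_t\le2$. Up to time $t_1$, $\rho_t$ is nondecreasing, so the inequality $\alpha_t<\rho_t$ persists. From $t_1$ to $t_2$, $\rho_t$ decreases and $\rho_t^\perp$ increases.

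Fix $t\in[t_1,t_2)$. For $t_1\le j\le t$, the scale $\alpha_j$ is a convex combination of $\alpha_*$ and numbers in $[\rho_t,\rho_*]$. Hence
$$\alpha_*\rho_t/\rho_*\le\min\{\alpha_*,\rho_t\}\le\alpha_j\le\rho_* .$$
The upper bound and $H_t>2$ give
$$1-r_t^2>\frac{2N_t}{\eta\rho_*\rho_t}. \tag{9}$$
The lower bound gives $a_j\ge\eta\alpha_*r_*\rho_t$. Summing $N_{j+1}^2\ge N_j^2+2a_j^2$ over $t_1\le j<t$, we get $N_t\ge\eta\alpha_*r_*\rho_t\sqrt{2(t-t_1)}$. With (9), this is (2).

**Duration.** Since $r_t\ge r_*$, (2) implies $t-t_1<\frac{\rho_*^2}{8\alpha_*^2}(1/r_*-r_*)^2$ for every $t\in[t_1,t_2)$. Thus $t_2$ is finite and $t_2-t_1\le\Delta T_1$.

**Second envelope.** During the rise, $\alpha_j>\rho_j$ implies $\alpha_{j+1}>\rho_j>\rho_{j+1}$. So we may take for $\phi$ the last time in $[t_1,t_2)$ with $\alpha_\phi\le\rho_\phi$. The scale is nondecreasing up to time $\phi\ge1$, so $\alpha_\phi\ge\alpha_1\ge\eta_\alpha\rho_0$. Also $L=\rho_0\sqrt{1+r_0^2}\le(1+\eta_\alpha)\rho_0$. Consequently
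$$\alpha_{\phi+1}\le(1-\eta_\alpha)\alpha_\phi+\eta_\alpha L\le2\alpha_\phi .$$
For $t\in(\phi,t_2)$, put $b=\eta\rho_t\rho_*^\perp$. Since $\alpha_j>\rho_t$ for $\phi<j\le t$, we have $a_j\ge b$ for these $j$, and $N_{\phi+1}\ge2a_\phi\ge b$. The same summation gives $N_t^2\ge(t-\phi)b^2$, and (9) becomes (3).

**Peak.** By (7), every step has $\|\boldsymbol\delta_j\|^2=(\eta\alpha_jL/N_j)\|\mathbf w_j\|p_j$. So Lemma 5(a) applies with $A=\beta L^2/2>4$. As $\cos\theta_0>1/4$, induction gives $\cos\theta_j\ge1/A$, and hence $r_j<A$, for all $j$. □

## Appendix C Detailed Proof for Logistic Regression

**Proof of Lemma 7.** Put $\mathbf f=\tanh(\alpha\mathbf z/2)$, $u_i=|z_i|$ and $h_i=|f_i|$, and let a bar denote the average over $i$. On $(0,\infty)$, $\tanh x$ increases and $(\tanh x)/x$ decreases. So for all $i,j$,
$$(h_i-h_j)(u_i-u_j)\ge0,\qquad(h_i-h_j)(u_ih_j-u_jh_i)\ge0 .$$
Averaging over pairs gives $\bar u\,\bar h\le\overline{uh}$ and $\bar u\,\overline{h^2}\le\bar h\,\overline{uh}$. Together these give $\bar u^2\,\overline{h^2}\le(\overline{uh})^2$. Since $z_if_i=u_ih_i$ and $|\bar z|\le\bar u$,
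$$\|\mathbf P\mathbf f\|_n^2=\overline{h^2}-(\overline{uh})^2\le\overline{h^2}\,(1-\bar z^2)=\overline{h^2}\,\|\mathbf P\mathbf 1\|_n^2 .$$
The function $\tanh^2\sqrt x$ is concave, because its derivative $\frac{\tanh\sqrt x}{\sqrt x}\operatorname{sech}^2\sqrt x$ decreases. As $\overline{u^2}=1$, Jensen's inequality gives $\overline{h^2}\le\tanh^2(\alpha/2)$. □

**Proof of Lemma 8.** We drop the index $t$. Put
$$s=\|\mathbf P\mathbf 1\|_n\le1,\qquad\mathbf v=\mathbf P\mathbf q=\tfrac12(\mathbf P\mathbf 1-\mathbf P\mathbf f),\qquad J=\langle\mathbf v,\mathbf 1\rangle_n=\langle\mathbf v,\mathbf P\mathbf 1\rangle_n .$$
Lemma 7 and the Cauchy–Schwarz inequality give
$$\frac{s^2}{1+e^\alpha}\le J\le1,\qquad J-\|\mathbf v\|_n^2=\tfrac14\big(s^2-\|\mathbf P\mathbf f\|_n^2\big)\ge0 .$$
Since $\tilde{\mathbf X}^T\hat{\mathbf w}=\mathbf 1$, we have $s=\min_c\|\hat{\mathbf w}-c\mathbf w\|_{\boldsymbol\Sigma}\ge\sqrt{\lambda_{\min}}\sin\theta/\gamma$. By (1),
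$$p=\frac{\gamma\eta\alpha J}{\|\mathbf w\|_{\boldsymbol\Sigma}},\qquad\|\boldsymbol\delta\|^2\le\frac{\lambda_{\max}\eta^2\alpha^2\|\mathbf v\|_n^2}{\|\mathbf w\|_{\boldsymbol\Sigma}^2}\le\frac{\lambda_{\max}\eta^2\alpha^2J}{\|\mathbf w\|_{\boldsymbol\Sigma}^2}.$$
Now use $\lambda_{\min}N\le\|\mathbf w\|_{\boldsymbol\Sigma}^2\le\lambda_{\max}N$. The lower bound on $J$ gives the first half of (5). The second half follows because $\boldsymbol\delta\perp\mathbf w$ implies $p\le\|\boldsymbol\delta\|\sin\theta$. Eliminating $J$ and using $\gamma\ge\sqrt{\lambda_{\min}}$ gives the first half of (6), and $J\le1$ gives the second. □

**Proof of Theorem 3.** Since $|\ell'|\le1$, (1) gives $|\alpha_{t+1}-\alpha_t|\le\eta_\alpha$. So $\alpha_0/2\le\alpha_t\le3\alpha_0/2$ for $t<T$.

**Parts 1 and 3.** By (6) and Lemma 5(a),
$$\cos\theta_{t+1}\ge\min\{\cos\theta_t,1/M\}.$$
If $0<\cos\theta_t\le1/M$, the angle does not increase, which is part 1. If an acute angle does increase, then $\cos\theta_{t+1}\ge1/M$, which is part 3.

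**Part 2.** We have $1+e^{\alpha_t}\le2\sqrt{\lambda_{\max}}$, so $m_t\ge m:=\alpha_0/(4\kappa\gamma)$. Put $\nu_t=N_t/N_0\ge1$, $B=\frac94\kappa\alpha_0^2\beta^2$ and $S=\lceil T_0\rceil$. By (6), $\nu_{t+1}\le\nu_t+B/\nu_t$ for $t<S$. The right side is convex in $\nu_t$. Checking the endpoints of $[1,B+t]$ therefore shows inductively that $\nu_t\le B+t$ for $1\le t\le S$.

The progress telescopes: $\sum_{t<S}p_t\le\|\mathbf w_S-\mathbf w_0\|\le2\|\mathbf w_S\|$. Let $\varepsilon=(1+\tau^{-2})^{-1}\ge1/(9\kappa^2)$. By (5),
$$\min_{t<S}\sin^2\theta_t\le\frac{2\nu_S}{m\beta S}\le\frac2{m\beta}+\frac{2B}{m\beta T_0}\le\frac\varepsilon2+\frac\varepsilon2,$$
where the last step uses $m\beta\ge36\kappa^2$ and the definition of $T_0$. So some $t_0<T_0$ has $r_{t_0}^2\le\tau^2\le1/8$.

By (5) and Lemma 5(b), a spike occurs at $t_0$ if $\nu_{t_0}\le m\beta/3$, that is, if $\eta/N_{t_0}\ge12\kappa\gamma/\alpha_0$. Finally, $\nu_{t_0}\le1+BT_0$. The lower bound on $\beta$ gives $1\le m\beta/6$. The upper bound gives $BT_0\le(54\kappa^3\alpha_0\beta\gamma)^2m\beta\le m\beta/6$. □

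**Proof of Proposition 4.** The window gives $\alpha_0<1$. By (6) and Lemma 5(a), $\theta_1\le\theta_0$, and an acute angle stays acute while $\alpha_t>0$.

On the cone $\theta\le\theta_0$ in the span of the data,
$$1-\bar z^2=s^2\le\lambda_{\max}\tau^2/\gamma^2\le1/8 .$$
The cone is connected and $\bar z=1$ at $\hat{\mathbf w}$, so $\bar z>0.9$ throughout it. Also $\langle\mathbf z,\mathbf f\rangle_n\le\alpha/2$. Hence a step from this cone with $0<\alpha_t\le1$ raises the scale by between $\eta_\alpha/5$ and $\eta_\alpha$.

It follows that $\alpha_S\in[1,2]$ at some $S\le6/\eta_\alpha$, unless the angle has increased earlier, in which case its first increase is the required spike. Otherwise $m_S\ge1/(9\kappa)$, and Lemma 5(c) gives $N_S\le2N_0$. So $m_S\eta/N_S\ge3$, and (5) and Lemma 5(b) give a spike at $S$. □

## Appendix D Comparison with the Original Statements

This appendix is not used in the proofs.

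**Theorem 2 of GFZZ.** They assume $r_0\le1/\sqrt3$. With $k=\alpha_0/\rho_0$, their appendix takes
$$C=\min\Big\{\frac1{\alpha_0\rho_0},\frac{3\eta_\alpha}{16e^2L^2(1-k)}\Big\},\qquad\Delta T_0=\Big\lfloor1+\frac1{\eta_\alpha}\ln\frac{\eta_\alpha(1-k)}{4\beta L^2r_0^2}\Big\rfloor .$$
The conditions $8/L^2<\beta\le1/(\alpha_0\rho_0)$ and $\rho_0^2\ge3L^2/4$ force $k<1/6$. The second entry of $C$ is then below $1/L^2$, so the printed window is empty.

Before its final simplification, their calculation has $r_0^{-2}$ in place of the factor $3$. We call the resulting larger window the *repaired window*. It lies inside ours, since $16e^2(1-k)>5/2$. On it, the argument of the logarithm is at least $4e^2(1-k)^2>e$, so $\lceil1/\eta_\alpha\rceil\le\Delta T_0$.

**Theorem 3 of GFZZ.** Their duration bound is a sum of two ceilings. The first is taken of $\frac{L^4}{4\alpha_*^2}\big((\rho_*^\perp)^{-2}-\rho_*^{-2}\big)^2$. The quantity inside our $\Delta T_1$ equals this times $\rho_*^4(\rho_*^\perp)^2/(2L^4)<1$.

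Their two envelopes have coefficients $2\rho_*^\perp\alpha_*/L^2$ and $2\rho_*^\perp/L$. Since $\rho_*\le L$, they follow from (2) and (3) for $t<t_2$. The printed statements also include $t_2$. That case holds vacuously on the printed window and is false on the repaired one, by Example 1.

**Theorem 6 of GFZZ.** Their $\tan_{\min}$ is our $\tau$. Their appendix specifies the $\Theta(\cdot)$ hypotheses as
$$\max\{16\kappa^2C_1,C_4\}\,\gamma\le\beta\le C_5/\gamma,\qquad\eta_\alpha\le\frac{\alpha_0}{32C_2\kappa^2\beta\gamma}.$$
Substituting their definitions gives
$$16\kappa^2C_1\ge K/\alpha_0,\qquad C_2=64\kappa^2\alpha_0e^{3\alpha_0/2},\qquad C_5\le1/(600\kappa^3\alpha_0).$$
So each of their bounds on $\beta$ implies the corresponding one of ours. Their horizon $T=C_2(1+\tau^{-2})\beta\gamma$ satisfies $T\ge T_0$ and $\eta_\alpha T\le9\alpha_0/32$.

Their threshold for monotonic decrease is $4/(\sqrt{\Phi^2+4}-\Phi)^2-1\ge\Phi^2-1$, with $\Phi=6\kappa^2\alpha_0\beta\gamma$. Here $\Phi\ge M$, because $\kappa\gamma\ge\sqrt{\lambda_{\max}}\ge1$. Their peak bound is $C_6\beta^2-1$ with $C_6\ge36\kappa^5\alpha_0^2$, so it is at least $M^2-1$. The condition $\rho_t>0$ in our peak bound is used in their proof and is explicit in Gao et al. (2026). Theorem 3 thus gives all three of their conclusions.

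The inequality $\kappa\gamma\ge1$ also gives $K\gamma>1$, which shows that both two-sided windows are empty. This remains true when some SVM constraints are inactive, since the SVM margin is at least our $\gamma$.

Finally, inequality (C12) of GFZZ uses $(be^b-ae^a)/(b-a)\ge e^{\max(a,b)}$, which fails at $(a,b)=(-1,0)$. Lemma 7 allows negative margins and so closes this gap.

## References

Arora S, Li Z, Lyu K (2018) Theoretical analysis of auto rate-tuning by batch normalization. arXiv:1812.03981

Cai Y, Li Q, Shen Z (2019) A quantitative analysis of the effect of batch normalization on gradient descent. In: International Conference on Machine Learning. arXiv:1810.00122

Cao Y, Zou D, Li Y, Gu Q (2023) The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. In: Conference on Learning Theory, pp 5699–5753

Chowdhery A, Narang S, Devlin J, et al (2023) PaLM: Scaling language modeling with pathways. Journal of Machine Learning Research 24(240):1–113

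Cohen JM, Kaur S, Li Y, et al (2021) Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065

Damian A, Nichani E, Lee JD (2022) Self-stabilization: The implicit bias of gradient descent at the edge of stability. arXiv:2209.15594

Gao P, Fang W, Zheng Y, Zou D (GFZZ) On the loss spike in training linear models with normalization layers. Manuscript

Gao P, Fang W, Zheng Y, Zou D (2026) A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809

Hardy GH, Littlewood JE, Pólya G (1952) Inequalities, 2nd edn. Cambridge University Press

Li X, Zhou Z, Xu ZQJ (2026) Weight-norm criticality: A mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005

Lobacheva E, Kodryan M, Chirkova N, et al (2021) On the periodic behavior of neural network training with batch normalization and weight decay. arXiv:2106.15739

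Molybog I, Albert P, Chen M, et al (2023) A theory on Adam instability in large-scale machine learning. arXiv:2304.09871

Novikoff ABJ (1962) On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata, pp 615–622

Salimans T, Kingma DP (2016) Weight normalization: A simple reparameterization to accelerate training of deep neural networks. Advances in Neural Information Processing Systems 29

Wan R, Zhu Z, Zhang X, Sun J (2020) Spherical motion dynamics: Learning dynamics of neural network with normalization, weight decay, and SGD. arXiv:2006.08419

Wu J, Braverman V, Lee JD (2024) Implicit bias of gradient descent for logistic regression at the edge of stability. Advances in Neural Information Processing Systems 36
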